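# One Invariant for the Edge Equivalence of Lazy Shortest Path Search and A* Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Dellin and Srinivasa (2016) stated that their Lazy Shortest Path algorithm, with the Expand and Forward selectors, evaluates the same edges as A* and Lazy Weighted A*, when these searches reopen vertices and use exact lazy distances as their heuristic. Their argument uses three invariants and four separate proofs. We give one short proof that covers both searches in both directions. It applies to directed graphs with arbitrary nonnegative weights and estimates, as long as a path of finite lazy length remains. For Lazy Weighted A*, it requires that queue ties be broken freely and that tied edges not be discarded. Some such requirement is necessary: for the published pseudocode, one direction fails on a five-vertex graph. For that pseudocode we prove the other direction and determine exactly which edges can be evaluated next.

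## 1 Introduction

In many shortest path problems, learning the edge weights costs more than searching the graph. In robot motion planning, for example, each weight may require many collision checks. Algorithms for such problems are naturally compared by the edges they evaluate.

One family organizes its work around a priority queue. It includes A* (Hart, Nilsson, and Raphael 1968), Weighted A* (Pohl 1970), and Lazy Weighted A*, or LWA* (Cohen, Phillips, and Likhachev 2014). Another organizes its work around whole paths. The Lazy Shortest Path algorithm (LazySP) of Dellin and Srinivasa (2016), whom we cite as DS, repeatedly finds a path that looks shortest and lets a *selector* choose edges to evaluate.

The main theoretical result of DS, their Theorems 3–6, is that two selectors reproduce variants of A* and LWA*. They prove each direction for each search by its own induction along a path. This suggests a question:

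> Is there one property of a search queue from which all four directions follow?

This paper has three contributions. First, we identify such a property: every edge worth relaxing under the *lazy* weights is waiting in the queue. Second, we derive all four directions from it through one lemma about a single edge. Third, we show that the published tie rules of LWA* invalidate DS Theorem 5, and we use the same lemma to find the exact statement that holds under those rules (Table 1).

| Selector | Search | Result |
|---|---|---|
| Expand | (Weighted) A* | DS Theorems 3 and 4 hold (Theorem 1) |
| Forward | LWA*, tied edges kept and queue ties free | DS Theorems 5 and 6 hold (Theorem 1) |
| Forward | LWA*, published tie rules | DS Theorem 6 holds; Theorem 2 replaces DS Theorem 5 |

*Table 1: Results while a path of finite lazy length remains. All searches reopen vertices and use the lazy heuristic.*

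## 2 Lazy Search over Paths and Queues

### Problem Definition

Let $G=(V,E)$ be a directed graph with start $s$ and goal $t$. We assume that out-degrees are finite and shortest paths exist, as in any finite graph. A path may repeat vertices, but it ends on reaching the goal, so we delete the out-edges of $t$.

Each edge has a true weight $w(e)$ and an estimate $w_{\rm est}(e)$, both in $[0,\infty]$. We assume no relation between them, so the inflated estimates of Weighted A* are included. An edge is *evaluated* once its true weight has been requested. Its *lazy weight* $\lambda(e)$ is $w(e)$ if it is evaluated and $w_{\rm est}(e)$ otherwise.

Let $h(v)$ be the distance from $v$ to $t$ under the current lazy weights, and put $\ell=h(s)$. A *candidate* is a path from $s$ to $t$ of lazy length $\ell$. When $\ell=\infty$, LazySP reports failure, an early exit that DS also propose. Section 4 considers continuing instead.

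### The Algorithms

**Search over paths.** At each iteration LazySP picks any candidate, and returns it if it is fully evaluated. Otherwise, let $e$ be its first unevaluated edge. The Forward selector evaluates $e$. The Expand selector evaluates every out-edge of the source of $e$.

**Search with a queue.** Algorithm 1 describes both A* and LWA*, and we call either one *the search*. It keeps a label $g[v]$ for each vertex and a set $Q$ of vertices and edges. Keys always use the current values of $g$, $\lambda$ and $h$:

$$f(v)=g[v]+h(v),\qquad f(u,v)=g[u]+\lambda(u,v)+h(v).$$

An edge $e=(u,v)$ is *useful* if

$$g[u]+\lambda(e)<g[v],\qquad\text{or}\qquad e\text{ is unevaluated and }g[u]+\lambda(e)=g[v]<\infty. \tag{1}$$

**Algorithm 1: A\* and LWA\* with reopening**

```
g[s] ← 0;  g[v] ← ∞ for v ≠ s;  Q ← {s}
while some entry of Q has finite key:
    pop any entry x of least key
    if x = t:  return
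    if x is a vertex:
        (A*)    Relax each out-edge of x
        (LWA*)  insert each out-edge of x into Q
    else if x is useful:  Relax(x)
report failure

Relax(u,v):
    request w(u,v)
    if g[u] + w(u,v) < g[v]:
        g[v] ← g[u] + w(u,v);  insert v into Q
```

The LWA* pseudocode in DS differs from this only in its handling of ties. We treat it separately in Section 3.

## 3 Edge Equivalence to A* Variants

We pair A* with Expand and LWA* with Forward, and compare what each can do next. All proofs are in the appendix.

**What a candidate yields.** A candidate *yields* its first unevaluated edge under Forward, and the source of that edge under Expand. A fully evaluated candidate yields $t$.

**What the search yields.** The search *can yield* $x$ if, under some choice of tiebreaks from its current state, $x$ is the first popped entry that equals $t$ or causes a new evaluation. The pops up to and including $x$ form what DS call an allowable sequence.

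### The Invariant

Call an edge *queued* if it or its source is in $Q$.

**Invariant 1.** *Between iterations of the search:*

*(a) each finite label $g[v]$ is the length of a fully evaluated path from $s$ to $v$;*

*(b) each useful edge is queued.*

Let $x$ be a vertex or edge with finite key. Take the path from (a) to $x$ (to its source, if $x$ is an edge), pass through $x$, and finish with a shortest lazy path to $t$. This *witness* of $x$ has lazy length $f(x)$ and is fully evaluated before $x$. Hence

$$f(x)\ge \ell\quad\text{for every vertex or edge }x. \tag{2}$$

Call a vertex *tight* if its key equals $\ell$. The start is always tight. If $\ell<\infty$ and the goal is tight, then the goal is in $Q$: it was inserted when it received a finite label, and popping it ends the search.

**Lemma 1.** *Let $\ell<\infty$, and let $e=(u,v)$ be an edge of a candidate with $u$ tight. If $e$ is unevaluated or $v$ is not tight, then the least key in $Q$ is $f(e)=\ell$, and the search can relax $e$ while popping no entry other than $u$ and $e$.*

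### Equivalence to A* and Lazy Weighted A*

**Theorem 1 (Edge equivalence).** *Let A\* or LWA\*, as in Algorithm 1, be between iterations of any run. Suppose that LazySP with the paired selector has evaluated the same edges, and that $\ell<\infty$. Then the search can yield $x$ if and only if some candidate yields $x$.*

The "if" direction is the assertion of DS Theorems 3 and 5, and the "only if" direction is that of DS Theorems 4 and 6. The case $x=t$ adds that the two algorithms can return at the same moments. When $\ell=\infty$, both report failure, by (2).

A yield determines which edges are evaluated next. By induction, the paired algorithms can therefore produce the same sequences of evaluations, provided both list out-edges in the same order.

### Lazy Weighted A* with the Published Tie Rules

Algorithm 3 of DS, which we call *strict LWA\**, is our LWA* with three rules added.

- **(R1)** An edge is useful only if the strict inequality in (1) holds.
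- **(R2)** The search stops as soon as the least key is at least $g[t]=f(t)$.
- **(R3)** A vertex is popped before an edge of equal key.

**A counterexample.** Take the graph formed by the paths $s\,v_1v_3\,t$ and $s\,v_2v_3\,t$, with all weights and estimates equal to 1. Every finite key is 3, and both algorithms can begin by evaluating $(s,v_1)$, $(v_1,v_3)$ and $(s,v_2)$. The candidate $s\,v_2v_3\,t$ now yields $(v_2,v_3)$. Strict LWA* never evaluates this edge, because $g[v_2]+1=g[v_3]$.

Thus DS Theorem 5 is false for the published pseudocode. The last step of its proof overlooks that the usefulness test may discard the edge. The next theorem gives the exact replacement.

**Theorem 2 (Strict LWA\*).** *Let strict LWA\* be between iterations of any run. Suppose that LazySP-Forward has evaluated the same edges, and that $\ell<\infty$. Then strict LWA\* can yield an edge $e=(a,b)$ if and only if neither $b$ nor $t$ is tight and some candidate yields $e$ without visiting $b$ before $e$.*

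**Corollary 1.** *Under the same hypotheses, every edge that strict LWA\* can yield is yielded by a candidate. Conversely, strict LWA\* can yield the first unevaluated edge of any candidate that has the fewest unevaluated edges among all candidates. In particular, the two algorithms evaluate the same next edge whenever the candidate is unique.*

## 4 Discussion

**What the proof removes.** The invariants of DS involve true weights and treat undiscovered vertices, reopened vertices and queued edges separately. Condition (1) uses lazy weights and covers all three cases.

For each converse direction, DS also argue that a label equals the length of a shortest evaluated prefix, and then use a further induction to exclude shorter paths. Neither step is needed here. Lemma 1 shows that the least key is $\ell$, so the witness of a popped entry is already a candidate. One induction along a path remains, and both searches share it.

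**Earlier work.** Following a candidate edge by edge, and joining an evaluated prefix to a lazy suffix, are both ideas from DS. Invariant 1 adapts the standard invariants of labeling methods (Ford 1956; Tarjan 1983). Lemma 1 is a relative of Lemma 1 of Hart, Nilsson, and Raphael (1968), which finds an open vertex with an optimal label on an optimal path. Christen et al. (2025) extend that lemma to dynamic heuristics in order to prove optimality.

Mandalika, Salzman, and Srinivasa (2018) interpret LazySP as search with a recomputed perfect heuristic. Mandalika et al. (2019) match the evaluations of LazySP-Forward with those of a different lazy search, for edges that are either valid or invalid. We know of no earlier proof of DS Theorems 3–6 other than the original. Our proofs rely on none of these results.

**Infinite lengths.** Strict LWA* stops when $\ell=\infty$, so LazySP must also stop to match it. A* may instead insert every vertex on first discovery, even with an infinite label, and continue on infinite keys. Theorem 1 holds for this variant too, with LazySP also continuing, provided every vertex has some path to $t$. The definition of the heuristic in DS presumes such paths.

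Indeed, the proof is unchanged whenever $\ell<\infty$. When $\ell=\infty$, all keys tie and every path from $s$ to $t$ is a candidate. A* can then yield exactly the discovered vertices that it has never popped. These are the vertices reached from $s$ by evaluated edges and having no evaluated out-edge, which are exactly the vertices that candidates yield.

## Appendix: Proofs

### A* and LWA* Equivalence

**Proof of Invariant 1.** Part (a) holds because each new label extends an earlier one by an evaluated edge.

Part (b) holds initially, since only $s$ has a finite label. An edge is not useful just after it is relaxed, and only its own relaxation changes its lazy weight or its evaluation status. Labels never increase. So an edge can become useful only when the label of its source decreases, and this inserts the source into $Q$. Finally, an edge stops being queued only in an iteration that relaxes it or finds it not useful. ∎

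**Proof of Lemma 1.** Every suffix of a candidate is a shortest lazy path, so $h(u)=\lambda(e)+h(v)$. With (2), this gives

$$f(e)=f(u)=\ell\le f(v).$$

Subtracting the finite number $h(v)$ gives $g[u]+\lambda(e)\le g[v]$. The left side is finite, and the inequality is strict unless $v$ is tight. So $e$ is useful, and hence queued. Both $u$ and $e$ have key $\ell$, the least possible. A* can therefore pop $u$. LWA* can pop $e$, first popping $u$ if $e$ is not yet in $Q$. Either search then relaxes $e$. ∎

**Proof of Theorem 1.** Until the next evaluation, $\lambda$, $h$, $\ell$ and the candidates stay fixed.

*If.* Follow the given candidate from $s$, keeping the current vertex $u$ tight. Let $e=(u,v)$ be the next edge.

- If $e$ is evaluated and $v$ is tight, move to $v$.
- If $e$ is evaluated and $v$ is not tight, relax $e$ by Lemma 1 and move to $v$, which now has key $f(e)=\ell$. Nothing new is evaluated, since A* evaluates all out-edges of a vertex together and LWA* relaxes only $e$.
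- If $e$ is unevaluated, relax it by Lemma 1. A* yields $u$ and LWA* yields $e$, as required.

If we reach $t$, then it is tight and in $Q$, so the search can pop it.

*Only if.* Consider the moment just before the yielded entry $x$ is popped. The least key in $Q$ is $\ell$. This is immediate if $t$ is tight. Otherwise any candidate has an edge from a tight vertex to a non-tight one, and Lemma 1 applies.

Thus $f(x)=\ell$, and the witness of $x$ is a candidate that is fully evaluated before $x$. The entry $x$ is either $t$, an unevaluated edge (LWA*), or a vertex whose out-edges are all unevaluated (A*). In each case the witness yields $x$. ∎

### Strict LWA*

**Proof of Theorem 2.** The proof of Invariant 1 applies unchanged with usefulness as in (R1). Lemma 1 also holds whenever neither $v$ nor $t$ is tight, except that other vertices may be popped. Indeed, $f(v)>\ell$ makes $e$ useful under (R1), and $f(t)>\ell$ prevents a stop under (R2). Rule (R3) only forces the search first to pop the finitely many vertices of key $\ell$ in $Q$, which changes no label and evaluates nothing.

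*If.* Follow the candidate as in Theorem 1. Before $e$ is relaxed, labels change only at vertices that precede $e$ on the candidate. These include neither $b$ nor $t$, so both stay non-tight. Every use of Lemma 1 is therefore of the kind just justified.

*Only if.* When $e$ is popped, (R1) and (R2) give

$$\ell\le f(e)<\min\{f(b),f(t)\}.$$

So neither $b$ nor $t$ is tight. Since labels never increase, neither was tight at any earlier point since the last evaluation. As in Theorem 1, Lemma 1 shows that $f(e)=\ell$, so the witness of $e$ is a candidate yielding $e$.

The part of this witness before $e$ was built by successive relaxations with nonnegative weights, so each of its vertices has label at most $g[a]$. By (R1), $g[a]<g[b]$, so $b$ is not among them. ∎

**Proof of Corollary 1.** The first claim is part of Theorem 2. For the second, let $p$ be a candidate with the fewest unevaluated edges, counted with multiplicity, and let it yield $e=(a,b)$.

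If $t$ is tight, its witness is a fully evaluated candidate. If $b$ is tight, or if $p$ visits $b$ before $e$, then the part of $p$ up to and including $e$ can be replaced by a fully evaluated path to $b$ that is no longer. Each case gives a candidate with fewer unevaluated edges than $p$, which is impossible. So Theorem 2 applies. The last claim follows from the first two. ∎
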